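# Optimal sampling schedules for $h_\infty$ output-feedback control of totally positive plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the output of a discrete-time linear plant should be sampled in order to minimize the closed-loop $h_\infty$ norm for a given average sampling rate. The plant has one input and one output, the disturbance acts at the input, and the output and the control effort are penalized. We assume that the plant is totally positive, which covers discretized plants of any order, stable or not, with real poles and no zeros. For exact samples, we prove that the balanced (Sturmian) schedule is optimal among all schedules, at every rate. In particular, evenly spaced sampling is optimal when the average interval is an integer. Suppose, in addition, that the plant is rational with at least two nonzero poles, that the rate is rational and at most $1/2$, and that the optimal norm exceeds the noncausal optimum. Then the balanced schedule is, up to a shift, the only optimal periodic schedule, and it remains exactly optimal under small measurement noise and small changes of the plant. The $h_2$ analogue of the optimality result is false.

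## I. Introduction

Digital controllers usually read their sensors at a constant period. When samples are expensive, one would like to know whether the same number of samples could be placed better. Antunes and Hespanha [1] showed that they cannot when each sample reveals the whole state. Such a sample resets the estimation error, so the problem splits into independent intervals, and only the longest one affects the $h_\infty$ norm. Most sensors, however, measure an output. The intervals are then coupled, and uneven patterns have a real attraction: two nearby position samples reveal a velocity, whereas one does not.

We solve the $h_\infty$ scheduling problem with output samples for totally positive plants. This class includes chains of integrators, cascades of lags and the linearized inverted pendulum, with arbitrary delay. The disturbance acts at the input, the samples are exact, and the output and the control effort are penalized. The key result is a comparison theorem: a schedule is at least as good as another if each of its windows has more recent samples than some window of the other. We obtain the following.

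1. At every rate $r\in(0,1]$, the balanced schedule, which samples at the times $\lfloor \ell/r\rfloor$, is optimal among all schedules, periodic or not. Nonlinear time-varying controllers are allowed.
2. When $1/r$ is an integer, evenly spaced sampling is optimal.

More holds for rational plants with at least two nonzero poles, at rational rates $r\le 1/2$ for which the optimal norm exceeds the noncausal optimum. This last condition is automatic for integrating and unstable plants.

3. The balanced schedule is the only optimal periodic schedule, up to a shift. Unlike in [1], the order of the intervals matters.
4. The optimal norm jumps at each such rate. With state feedback, jumps occur only at the rates $1/h$, $h\in\mathbb N$.
5. The balanced schedule is exactly optimal for every sufficiently close plant. Such a plant may have measurement noise, unmatched disturbances and complex poles.

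The closest earlier results concern other information patterns or scalar states. Mirkin [2] proved that uniform sampling is $H_2$ and $H_\infty$ optimal under output feedback when the sampler may filter the entire measured signal between transmissions. Here the output between samples is never seen. Dance and Silander [3] treated noisy point samples of a scalar state, with variance-type costs, and obtained threshold policies that generate balanced words. Balanced words also solve routing problems, through multimodularity [4], which we do not use. Total positivity is a classical tool in noncausal optimal recovery [5], and has recently been used to count the samples needed for minimax state reconstruction [6]. To our knowledge, optimal schedules at all rates were not known for control from point samples of a scalar output, for any class of plants of arbitrary order.

We borrow Arveson's distance formula [7], the view of $h_\infty$ filtering as indefinite Gaussian elimination [8], Whitney's reduction theorem [9], and the observation that suitable plane rotations preserve total nonnegativity [10].

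Section II formulates the problem. Section III proves optimality, and Section IV proves uniqueness and robustness. Section V gives an example and Section VI concludes. The longer technical proofs are in the appendix.

## II. Problem formulation and problem statement

Consider the plant
$$
y_t=\sum_{s=0}^{t}g_{t-s}(u_s+w_s),\qquad z_t=(y_t,\sqrt R\,u_t),\qquad t\in\mathbb N_0, \tag{1}
$$
with scalar control $u$, disturbance $w$ and output $y$, and with $R>0$. A *schedule* is any binary sequence $\sigma$. The control is an arbitrary function $u_t=\mu_t(\mathcal J_t)$ of
$$
\mathcal J_t=\{y_s \mid s\le t-d,\ \sigma_s=1\}.
$$
The integer $d\ge1$ collects the delay of the plant and any latency. The $h_\infty$ norm and the rate of a schedule are
$$
\Gamma(\sigma)=\inf\{\gamma\mid \text{some policy gives }\|z\|\le\gamma\|w\|\text{ for all }w\in\ell_2\},\qquad
r(\sigma)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\sigma_t .
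$$

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Let $G=(g_{t-s})$ be the lower triangular Toeplitz matrix of (1). The following is assumed throughout.

**Assumption 1.** The plant is totally positive, that is, $g_0>0$ and $G$ is TN.

These are the variation diminishing plants. A rational plant satisfies Assumption 1 exactly when
$$
\sum_k g_k\zeta^k=g_0\frac{\prod_i(1+q_i\zeta)}{\prod_i(1-p_i\zeta)},\qquad g_0,\ p_i,\ q_i>0, \tag{2}
$$
see [11], [12]. The poles $p_i$ may exceed one. The zero-order-hold discretization of any continuous-time plant with real poles and no zeros is of this form. Indeed, its impulse response defines a TN kernel [11], and sampling the rows and integrating the columns over consecutive intervals preserves this property.

For $r\in(0,1]$, the *balanced schedule* $\beta$ is
$$
\beta_t=\lceil (t+1)r\rceil-\lceil tr\rceil .
$$
Any $k$ consecutive entries of $\beta$ contain $\lfloor rk\rfloor$ or $\lceil rk\rceil$ ones. For $r=1/h$ it is evenly spaced sampling. We write $\Gamma_r=\Gamma(\beta)$. The problem is to minimize $\Gamma(\sigma)$ subject to $r(\sigma)\le r$.

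A *word* is a finite binary string $X=X_0\cdots X_{L-1}$, and a *window* of $\sigma$ is a word formed by consecutive entries of $\sigma$. Let $|X|_k$ be the number of ones among the last $k$ letters of $X$. A word $Y$ of the same length is *fresher* than $X$ if $|Y|_k\ge|X|_k$ for all $k$.

We use two standard facts.

**(T1)** Products of TN matrices are TN. A matrix stays TN if we delete rows or columns, repeat a column next to itself, scale a column by a nonnegative number, or add a nonnegative multiple of a column to an adjacent column. If a column has zero top entry and a later column has positive top entry, the former column is zero.

**(T2)** (Whitney [9]) Let $c,c'$ be consecutive columns of a TN matrix with top entries $x,x'>0$, and let the top row vanish to the right of $c'$. Then replacing $c'$ by $c'-(x'/x)c$ gives a TN matrix.

## III. Main results on optimality

We first express $\Gamma(\sigma)$ through the windows of $\sigma$. Given a word $X$ of length $L\ge0$ and $N\in\mathbb N_0$, consider the times $0,\dots,T-1$, where $T=L+d+N$. Call $w$ *silent* if, with $u=0$, it gives $y_j=0$ whenever $X_j=1$. Define
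$$
\gamma(X,N)=\max_{w\text{ silent},\ \|w\|=1}\ \ \min_{u:\ u_t=0\text{ for }t<L+d}\ \|z\|,
$$
with norms taken over these $T$ times.

**Proposition 1.** $\Gamma(\sigma)=\sup\gamma(X,N)$, where the supremum is over all $N$ and all windows $X$ of $\sigma$ or, equivalently, all prefixes $X$ of $\sigma$. If it is finite, a linear controller attains it. This holds for every causal linear time-invariant plant whose feedthrough from $u_t$ to $z_t$ is injective.

The proof is in the appendix.

Fix $\gamma>0$. Truncate $G$ to size $T\times T$, denote its columns by $G_0,\dots,G_{T-1}$, and write $G=[E\ F]$, where $F$ consists of the last $N$ columns. Rows are always indexed by time. We write $a(i)$ for the entry of a vector in row $i$, and a bar denotes deletion of the top row. Columns of $G$ placed next to shorter vectors are restricted to the same rows.

Starting from $P_0=EE^\top$, define for $j=0,\dots,L-1$
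$$
P_j=\begin{bmatrix}\pi_j&b_j^\top\\ b_j&H_j\end{bmatrix},\qquad
\delta_j=\pi_j-\gamma^2(1-X_j),\qquad
P_{j+1}=H_j-\frac{b_jb_j^\top}{\delta_j}. \tag{3}
$$
The matrix $P_j$ has rows $j,\dots,T-1$. For $j\le L$, its top-left entry $\pi_j$ depends only on $\gamma$ and $X_0,\dots,X_{j-1}$.

Call $X$ *regular* if $\pi_j<\gamma^2$ whenever $X_j=0$, and *safe* if $\pi_j<\gamma^2$ for all $j<L$. For a regular word, set
$$
f_j=b_j/|\delta_j|,\qquad \Phi_ja=a(j)f_j+(-1)^{X_j}\bar a . \tag{4}
$$
The pivots $\delta_j$ have both signs. Nevertheless, the recursion preserves total nonnegativity.

**Lemma 1.** Let $X$ be regular. For $j=0,\dots,L$ there is a matrix $U_j$ such that $P_j=U_jU_j^\top$, the matrix $[U_j\ F]$ is TN, and the last columns of $U_j$ are $G_j,\dots,G_{L+d-1}$. In particular, $\pi_j\ge g_0^2$. Moreover, the convex cones
$$
\mathcal K_j=\{a\mid [a\ U_j\ F]\text{ is TN}\}
$$
satisfy $f_j,\ \bar a,\ \Phi_ja\in\mathcal K_{j+1}$ for all $a\in\mathcal K_j$ and $j<L$.

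*Proof.* Take $U_0=E$. Given $U_j$, let $a\in\mathcal K_j$. The top row of $[a\ U_j\ F]$ equals $g_0$ in column $G_j$ and vanishes further right. After deleting zero columns, all columns of $U_j$ up to $G_j$ have positive top entries, by (T1).

Let $c,c'$ be the last two such columns, with top entries $x,x'$. Replace them by
$$
\frac{xc+x'c'}{\sqrt{x^2+x'^2}},\qquad \frac{xc'-x'c}{\sqrt{x^2+x'^2}} .
$$
This rotation preserves $U_jU_j^\top$. It also keeps $[a\ U_j\ F]$ TN, because it consists of (T2), positive scalings, and the addition of a positive multiple of the second column to the first. Repeating it from right to left turns $U_j$ into $[c\ U']$, where $U'$ has zero top row. Thus $c(j)=\sqrt{\pi_j}$ and $\bar c=b_j/\sqrt{\pi_j}$. By (3), we may take
$$
U_{j+1}=\bar U'\ \text{ if }X_j=1,\qquad
U_{j+1}=\big[\gamma|\delta_j|^{-1/2}\bar c\ \ \bar U'\big]\ \text{ if }X_j=0 .
$$

The matrix $[\bar a\ \bar c\ \bar U'\ F]$ is TN. By (T1), this proves everything except $\Phi_ja\in\mathcal K_{j+1}$ when $X_j=1$. In that case, if $a(j)=0$ then $a=0$. Otherwise, apply (T2) to the columns $a,c$, and then delete $a$ and the top row. The new first column, $\bar c-\sqrt{\pi_j}\,\bar a/a(j)$, is a positive multiple of $\Phi_ja$. ∎

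On the rows $L,\dots,T-1$, let
$$
\Omega=\gamma^2I+(\gamma^2/R-1)FF^\top .
$$

**Lemma 2.** If $X$ is regular, then $\gamma(X,N)<\gamma$ if and only if $P_L<\Omega$. If $\gamma(X',N)<\gamma$ for every prefix $X'$ of a word $X$, including the empty word and $X$ itself, then $X$ is safe, $\pi_L<\gamma^2$ and $\Omega>0$.

The proof is in the appendix. The next identity compares two words. Let
$$
\alpha_j=\Phi_{L-1}\cdots\Phi_{j+1}f_j\in\mathcal K_L ,
$$
and use superscripts to indicate the word.

**Lemma 3.** Let $X,Y$ be regular words of length $L$ with $|Y|_k-|X|_k\in\{0,1\}$ for all $k$. Then
$$
P_L^X-P_L^Y=\gamma^2\sum_{j:\,X_j\ne Y_j}\alpha_j^X(\alpha_j^Y)^\top . \tag{5}
$$
In particular, $\pi_L^X\ge\pi_L^Y$.

*Proof.* Let $D_X$ be the leading $L\times L$ block of $EE^\top$ minus $\gamma^2\operatorname{diag}(1-X_j)$, and let $V$ be the block of $EE^\top$ below it. Then $P_L^X$ is the trailing block of $EE^\top$ minus $VD_X^{-1}V^\top$.

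By block inversion, eliminating index $j$ appends to $VD_X^{-1}$ the column $b_j/\delta_j=-(-1)^{X_j}f_j$. It maps each earlier column $l$ to $\bar l-l(j)b_j/\delta_j=(-1)^{X_j}\Phi_jl$. Hence column $j$ of $VD_X^{-1}$ is $-(-1)^{|X|_{L-j}}\alpha_j^X$.

Put $e_j=|Y|_{L-j}-|X|_{L-j}$, so that $X_j-Y_j=e_{j+1}-e_j$. Then
$$
P_L^X-P_L^Y=VD_X^{-1}(D_X-D_Y)D_Y^{-1}V^\top
=\gamma^2\sum_j(e_{j+1}-e_j)(-1)^{e_j}\alpha_j^X(\alpha_j^Y)^\top .
$$
Since $e_j,e_{j+1}\in\{0,1\}$, every nonzero coefficient equals one. ∎

The difference (5) need not be positive semidefinite. The next lemma shows that it is nonnegative in the direction that decides the $h_\infty$ test. Suppose that $\Omega>0$, and define
$$
\langle a,b\rangle=a^\top\Omega^{-1}b,\qquad
\mathcal K=\{a\mid[a\ F]\text{ is TN}\},\qquad
\rho(X)=\lambda_{\max}(\Omega^{-1}P_L^X).
$$
The cone $\mathcal K$ contains $\mathcal K_L$ and the columns of $U_L$, for every regular word.

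**Lemma 4.** If $\Omega>0$, then $\langle a,b\rangle\ge0$ for all $a,b\in\mathcal K$. Moreover, for $X,Y$ as in Lemma 3, there is a nonnegative combination $v$ of the columns of $U_L^Y$, with $\langle v,v\rangle=1$, such that
$$
\rho(X)\ \ge\ \rho(Y)+\gamma^2\sum_{j:\,X_j\ne Y_j}\langle v,\alpha_j^X\rangle\langle v,\alpha_j^Y\rangle\ \ge\ \rho(Y). \tag{6}
$$

*Proof.* Write $\Omega=\gamma^2(I+cFF^\top)$. If $c\le0$, the Neumann series shows that $\Omega^{-1}$ has nonnegative entries. If $c>0$, put $H=\sqrt c\,F$. The Schur complement formula gives
$$
a^\top(I+HH^\top)^{-1}b=\frac{\det\big([a\ H]^\top[b\ H]+\operatorname{diag}(0,I)\big)}{\det(I+H^\top H)} .
$$
The numerator is a sum of principal minors of the TN matrix $[a\ H]^\top[b\ H]$. This proves the first claim.

Let $U=U_L^Y$. The symmetric matrix $U^\top\Omega^{-1}U$ has nonnegative entries, so its largest eigenvalue $\rho(Y)>0$ has a nonnegative eigenvector $\xi$. Scale $v=U\xi$ so that $\langle v,v\rangle=1$, and let $x=\Omega^{-1}v$. Then $x^\top\Omega x=1$ and $x^\top P_L^Yx=\rho(Y)$. Now (6) follows from $\rho(X)\ge x^\top P_L^Xx$ and (5). ∎

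Postponing a sample lengthens the interval before it, and this can destroy regularity. Samples must therefore be moved in a suitable order.

**Lemma 5.** Let $X,Y$ be safe, with $Y$ fresher than $X$. Start from $W=X$. While $W\ne Y$, apply one of the following moves at the first position $\ell$ where they differ:

- **(a)** if $W_\ell=0$, change it to $1$;
- **(b)** if $W_\ell=1$, replace the block $1^n0$ that starts at $\ell$ by $01^n$.

This procedure is well defined, ends at $Y$ and visits only safe words. Consecutive words satisfy the hypothesis of Lemma 3. Consequently, $\rho(Y)\le\rho(X)$ if $\Omega>0$.

*Proof.* Each move increases $\ell$. We maintain the property that $|W|_k\le|Y|_k$ for $k\le L-\ell$. Move (a) clearly preserves it.

In case (b) we have $Y_\ell=0$, so $|W|_{L-\ell}<L-\ell$ and the block exists. The move changes $|W|_k$ only for $k=L-\ell-i$ with $1\le i\le n$, and raises it by one. The new value is
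$$
|W|_{L-\ell}-(i-1)\le|Y|_{L-\ell-1}-(i-1)\le|Y|_k .
$$

It remains to check safety. After move (a), the old and new prefixes of any length $j$ satisfy the counting condition of Lemma 3. By induction on $j$, no $\pi_j$ increases. Thus adding samples to a safe word keeps it safe.

After move (b), the first $\ell+n+1$ letters are those of $Y$, possibly with samples added. Hence $\pi_j<\gamma^2$ for $j\le\ell+n$. For $j>\ell+n$, the old and new prefixes of length $j$ again satisfy the counting condition, and the same induction applies. ∎

**Theorem 1.** Under Assumption 1, if every window of $\sigma'$ is fresher than some window of $\sigma$, then $\Gamma(\sigma')\le\Gamma(\sigma)$.

*Proof.* We may assume that $\Gamma(\sigma)<\infty$. Fix $\gamma>\Gamma(\sigma)$ and $N$. We show by induction on the length that $\gamma(Y,N)<\gamma$ for every window $Y$ of $\sigma'$. This holds for the empty word, which is a window of $\sigma$.

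If it holds for the proper prefixes of $Y$, then $Y$ is safe by Lemma 2. Let $X$ be a window of $\sigma$ such that $Y$ is fresher than $X$. By Proposition 1 and Lemma 2, $X$ is safe, $\Omega>0$ and $\rho(X)<1$. Lemma 5 gives $\rho(Y)<1$, that is, $\gamma(Y,N)<\gamma$. Proposition 1 now gives $\Gamma(\sigma')\le\gamma$. ∎

**Theorem 2.** Under Assumption 1, for every $r\in(0,1]$ and every schedule with $r(\sigma)\le r$,
$$
\Gamma(\sigma)\ge\Gamma_r .
$$
In particular, evenly spaced sampling is optimal when $1/r$ is an integer.

*Proof.* A standard averaging argument shows that, for every $L$, the schedule $\sigma$ has a window $X$ of length $L$ with
$$
|X|_k\le\lfloor rk\rfloor,\qquad k=1,\dots,L. \tag{7}
$$
Indeed, suppose not, and let $r'=\min_{k\le L}(\lfloor rk\rfloor+1)/k>r$. Every prefix of length $t\ge L$ then ends with a block of some length $k\le L$ that contains at least $r'k$ ones. Removing such blocks repeatedly shows that the prefix contains at least $r'(t-L)$ ones. This contradicts $r(\sigma)\le r$.

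Every window of $\beta$ of length $L$ is fresher than $X$, so Theorem 1 applies. ∎

**Remark 1.** A nonnegative impulse response is not enough. The plant $y_t=y_{t-2}+u_t+w_t$ consists of two interleaved integrators. The schedule $1010\dots$ never observes one of them and has infinite norm. The schedule $1100\,1100\dots$ observes both and has finite norm.

**Remark 2.** Theorem 2 fails for the $h_2$ cost. Take $g=(1,\tfrac12,0,\dots)$, $d=1$, and standard Gaussian white noise $w$. The plant is totally positive and minimum phase, so as $R\to0$ the optimal average cost tends to the average one-step prediction variance. This variance is $5/4$, $21/20$ and $85/84$ after a run of zero, one and two samples, respectively. Its average is $1.15$ for $1010\dots$ and less than $1.141$ for $1100\,1100\dots$. Hence even spacing is not $h_2$ optimal for small $R$.

## IV. Main results on uniqueness and robustness

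Define
$$
\gamma_0=\Big(R^{-1}+\big(\textstyle\sum_kg_k\big)^{-2}\Big)^{-1/2},
$$
so that $\gamma_0=\sqrt R$ if the sum diverges. This is the optimal norm for a noncausal controller that knows the whole disturbance in advance.

**Assumption 2.** The plant has the form (2) with at least two poles $p_i$, counted with multiplicity. The rate $r=m/h\in(0,1/2]$ is rational, and $\Gamma_r>\gamma_0$.

The last condition holds whenever some $p_i\ge1$. Otherwise, Lemma 2 for the empty word, with $\gamma\downarrow\sqrt R$, would give $EE^\top\le RI$ for all $N$. This is impossible because $g_k\ge g_0$ for all $k$.

Also, $\Gamma_r$ is finite. Take a minimal realization
$$
x_{t+1}=Ax_t+B(u_t+w_t),\qquad y_t=Cx_t+g_0(u_t+w_t),\qquad x_0=0. \tag{8}
$$
The eigenvalues of $A$ are real and nonnegative, so $(A^h,C)$ is detectable. Since $\beta$ samples at all multiples of $h$, an observer-based controller is exponentially stabilizing.

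Call a word of length $L>h$ *stale* if it satisfies (7), with strict inequality for some $k\le h$. Stale words incur a uniform penalty.

**Proposition 2.** Under Assumption 2, there are $\eta>0$, $L>h$ and $N$ such that every stale word of length $L$ has a prefix $X'$ with $\gamma(X',N)\ge\Gamma_r+\eta$.

The proof is in the appendix.

**Theorem 3.** Under Assumption 2, there is $\eta>0$ such that $\Gamma(\sigma)\ge\Gamma_r+\eta$ in each of the following cases:

1. $r(\sigma)<r$;
2. $\sigma$ is periodic, $r(\sigma)=r$, and $\sigma$ is not a shift of $\beta$.

*Proof.* Take $\eta$ and $L$ from Proposition 2. By Proposition 1, it suffices to find a stale window of length $L$. In the first case, apply (7) with a rate strictly between $r(\sigma)$ and $r$.

Now suppose that $r(\sigma)\le r$ and that $\sigma$ has no stale window of length $L$. Take a window of length $L+nh$ that satisfies (7). Its last $L$ letters do not form a stale word, so equality holds in (7) for $k\le h$. Its last $h$ letters are therefore $\beta_0\cdots\beta_{h-1}$. They contain $m$ ones, so deleting them leaves a word that still satisfies (7). Repeating this step, we find $n$ consecutive periods of $\beta$ in $\sigma$. Since $n$ is arbitrary,
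$$
\text{every window of }\beta\text{ is a window of }\sigma. \tag{9}
$$
If $\sigma$ is periodic, it must be a shift of $\beta$. ∎

**Corollary 1.** Suppose that the plant has the form (2) with at least two poles, one of which is at least $1$. Then $r\mapsto\Gamma_r$ is strictly decreasing on $(0,1/2]$ and has a jump at every rational point of this interval.

The uniform gap lets us leave the totally positive class. Append to $w$ any fixed number of components that have no effect, and append zero components to $z$. Then (8), with the output $z$ of (1), is an instance $M=M_0$ of
$$
\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}=M\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad x_0=0. \tag{10}
$$
Matrices $M$ near $M_0$ describe plants with measurement noise, disturbances on all states, further penalized outputs and perturbed dynamics. Let $\Gamma_M(\sigma)$ denote the $h_\infty$ norm for (10).

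**Theorem 4.** Under Assumption 2, there is $\varepsilon>0$, depending on the plant and on $r$, with the following property. If $\|M-M_0\|<\varepsilon$, then $\beta$ minimizes $\Gamma_M$ among all schedules of rate at most $r$, and its shifts are the only periodic minimizers.

*Proof.* Proposition 1 applies for $M$ near $M_0$. Each $\gamma(X,N)$ is continuous in $M$ at $M_0$. Indeed, the equations defining silent disturbances have full row rank because $g_0>0$, and the map from $u$ to $z$ has full column rank because $R>0$.

There are finitely many stale words of the length $L$ given by Proposition 2. Hence, for $M$ close to $M_0$, every schedule containing one of them has $\Gamma_M(\sigma)\ge\Gamma_r+2\eta/3$. By Lemma 7 in the appendix, we may also assume that $\Gamma_M(\beta)\le\Gamma_r+\eta/3$.

Any other schedule of rate at most $r$ satisfies (9). For such a schedule, $\Gamma_M(\sigma)\ge\Gamma_M(\beta)$ by Proposition 1, and if it is periodic it is a shift of $\beta$. ∎

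## V. Numerical example

Consider the double integrator $y_t=2y_{t-1}-y_{t-2}+u_t+w_t$ with $d=1$. In the limit $R\to0$, the test of Lemma 2 reduces to $\pi_t<\gamma^2$ for all $t$. Iterating (3) gives the following limiting norms.

| Intervals in one period | $(2)$ | $(2,3,2,3)$ | $(2,2,3,3)$ | $(3)$ |
|---|---|---|---|---|
| Rate | $1/2$ | $2/5$ | $2/5$ | $1/3$ |
| $h_\infty$ norm | 2.63 | 4.73 | 5.07 | 5.09 |

The last three schedules have the same longest interval, so with state samples they would have the same norm [1]. With output samples, the balanced order $(2,3,2,3)$ improves on the schedule $(3)$ by about 7%. The same intervals in the order $(2,2,3,3)$ lose almost all of this improvement.

## VI. Conclusions

For totally positive plants with an input disturbance and exact output samples, the balanced schedule is $h_\infty$ optimal at every rate. Under Assumption 2, it is the only optimal periodic schedule up to a shift, and it stays exactly optimal on an open set of general plants with noisy measurements. We have not determined how large the noise may be, or which strongly oscillatory plants share this property. Remarks 1 and 2 show that some restriction on the plant is necessary, and that the $h_2$ problem has a different answer.

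## Appendix

### Proof of Proposition 1

Suppose that a policy achieves the gain $\gamma$. Then $w=0$ gives $z=0$ and hence $u=0$, so $\mu_t(0)=0$ for all $t$. Let $X$ be a window starting at time $s$, and apply a silent disturbance shifted by $s$. By induction, all samples before time $s+L$ vanish, and $u_t=0$ for $t<s+L+d$. Hence $\gamma\ge\gamma(X,N)$.

For the converse we use the finite-dimensional form of Arveson's formula [7]. Let $\mathcal W_0\supseteq\dots\supseteq\mathcal W_n$ and $\mathcal Z_0\supseteq\dots\supseteq\mathcal Z_n=\{0\}$ be subspaces of the domain and codomain of a matrix $J$, with $\mathcal W_0$ the whole domain. Then
$$
\min\{\|J+J'\|\mid J'\mathcal W_L\subseteq\mathcal Z_L\text{ for all }L\}
=\max_L\big\|\operatorname{proj}_{\mathcal Z_L^\perp}J|_{\mathcal W_L}\big\| .
$$

Fix a horizon $T\ge d$, and write $z=J_{11}w+J_{12}u$ and $y=J_{21}w+J_{22}u$. For $0\le L\le T-d$, let $\mathcal W_L$ be the space of disturbances that are silent for $\sigma_0\cdots\sigma_{L-1}$. Let $\mathcal Z_L$ be the image under $J_{12}$ of the controls that vanish before time $L+d$.

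Since $J_{12}$ is injective, the admissible $J'$ are exactly the products $J_{12}Q$ in which $(Qw)_t$ is a linear function of the values $(J_{21}w)_j$ with $j\le t-d$ and $\sigma_j=1$. The controller can compute these values as $y_j-(J_{22}u)_j$. With $J=J_{11}$, the formula therefore gives a controller $Q_T$ whose gain is at most the supremum of $\gamma(X,N)$ over prefixes.

By causality and injectivity, each row of $Q_T$ stays in a bounded subset of a fixed finite-dimensional space as $T\to\infty$. A diagonal subsequence converges to an admissible $Q$ that satisfies the same bound on every finite horizon. ∎

### Proof of Lemma 2

Let $\Pi$ be the orthogonal projector onto the kernel of the sampled rows of $E$. Let $E_p$ consist of the first $L$ rows of $E$, and $E_f$ of the remaining rows. Since
$$
\min_u\big(\|y+Fu\|^2+R\|u\|^2\big)=y^\top(I+FF^\top/R)^{-1}y,
$$
the inequality $\gamma(X,N)<\gamma$ is equivalent to the $T\times T$ matrix inequality
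$$
E\Pi E^\top<\gamma^2I+(\gamma^2/R-1)FF^\top . \tag{11}
$$
The matrix $E\Pi E^\top$ vanishes on the sampled rows and columns. On the others, it is the Schur complement of the sampled block of $EE^\top$.

If $X$ is regular, the pivots show that the matrix $D_X$ in the proof of Lemma 3 is nonsingular and has one negative eigenvalue for each zero of $X$. Its sampled block is positive definite, so the Schur complement of that block is negative definite. This means that $\|E_p\Pi\|<\gamma$.

The first $L$ rows of $F$ vanish, so we may eliminate the first $L$ indices in (11). Schur complements do not depend on the order of elimination. Hence (11) is equivalent to $P_L<\Omega$, and
$$
P_L=E_f\Pi\big(I-\gamma^{-2}\Pi E_p^\top E_p\Pi\big)^{-1}\Pi E_f^\top . \tag{12}
$$

Row $L$ of $F$ also vanishes, because $d\ge1$. Thus $P_L<\Omega$ implies $\pi_L<\gamma^2$, as well as $\Omega>0$. The second claim follows by induction on the length. ∎

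### Proof of Proposition 2

Write $\Gamma=\Gamma_r$. Let $\gamma\in(\Gamma,\Gamma+1]$, $L>h$ and $N$ be arbitrary. Suppose that $X$ is a stale word of length $L$ all of whose prefixes satisfy $\gamma(X',N)<\gamma$. In this proof, *constant* means a positive number independent of $\gamma$, $L$, $N$ and $X$.

Let $S$ be the word of length $L$ with $|S|_k=\lfloor rk\rfloor$. It is a window of $\beta$ that ends just before a multiple of $h$, and it has no adjacent ones because $r\le1/2$. Both $X$ and $S$ are safe, and $\rho(X)<1$. Apply Lemma 5 to go from $X$ to $S$.

*Step 1: the last move is near the end.* Suppose that all moves start before position $L-h-1$. Some letter among the last $h$ must change. It can only be the final letter of a block in move (b), and that move leaves ones at this letter and at the one before it. A move only erases a one at its starting position, so these adjacent ones survive in $S$. This is a contradiction.

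Let $W$ be the word just before the last move, and let $j$ be the last position where $W$ and $S$ differ. Then $j\ge L-h-1$ and $S_j=1$. Let $s_1<\dots<s_n$ be the positions of the ones after $j$, which are the same in $W$ and $S$.

*Step 2: for $L\le i<L+d$, the entries $\alpha_j^W(i)$ and $\alpha_j^S(i)$ are at least a constant.* Fix $i$ and either word. For $j<t\le L$, let $a_t=\Phi_{t-1}\cdots\Phi_{j+1}f_j$. Let $s_k,\dots,s_n$ be the sample positions that are at least $t$, and let $\Delta_t$ be the minor of $[a_t\ G_{s_k}\cdots G_{s_n}]$ on the rows $s_k,\dots,s_n,i$. Then $\Delta_L=\alpha_j(i)$.

We have $f_j=|\delta_j|^{-1}\sum_cc(j)\bar c$, summed over the columns $c$ of $U_j$ up to $G_j$. Each term contributes a nonnegative amount to $\Delta_{j+1}$, and $|\delta_j|<\gamma^2$ by safety. Keeping only $c=G_j$ gives $\Delta_{j+1}\ge g_0\gamma^{-2}\Delta$, where $\Delta$ is the minor of $G$ with rows and columns
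$$
\mathcal I=(s_1,\dots,s_n,i),\qquad \mathcal C=(j,s_1,\dots,s_n).
$$

At a position $t$ without a sample, (4) and Lemma 1 give $\Delta_{t+1}\ge\Delta_t$. At a sample $t=s_k$,
$$
a_{t+1}=\pi_t^{-1}\sum_cc(t)\big(a_t(t)\bar c-c(t)\bar a_t\big),
$$
summed over the columns of $U_t$ up to $G_t$. Expansion along the top row shows that the expression in parentheses contributes the minor of $[a_t\ c\ G_{s_{k+1}}\cdots G_{s_n}]$ on the rows $s_k,\dots,s_n,i$. This minor is nonnegative, and it equals $\Delta_t$ for $c=G_t$. Thus $\Delta_{t+1}\ge g_0\gamma^{-2}\Delta_t$, and
$$
\alpha_j(i)\ge(g_0\gamma^{-2})^{n+1}\Delta .
$$

Up to translation, only finitely many minors $\Delta$ occur, so it suffices to show that $\Delta>0$. By Assumption 2, $G=G^{(1)}G^{(2)}G^{(3)}$, where $G^{(1)}$ and $G^{(2)}$ are the Toeplitz matrices of $(1-p_1\zeta)^{-1}$ and $(1-p_2\zeta)^{-1}$, and $G^{(3)}$ is TN. Let $\mathcal M=(j,s_1+1,\dots,s_n+1)$. The Cauchy–Binet formula gives
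$$
\Delta\ge\det G^{(1)}_{\mathcal I,\mathcal M}\ \det G^{(2)}_{\mathcal M,\mathcal C}\ \det G^{(3)}_{\mathcal C,\mathcal C}.
$$
Since no two samples are adjacent, all three submatrices are lower triangular with positive diagonal.

*Step 3: $\rho(S)\le1-\epsilon$ for a constant $\epsilon$.* Let $v$ be given by Lemma 4 for the pair $W,S$. For $a\in\mathcal K$, let $a^\circ\in\mathcal K$ be $a$ with its first $d$ entries set to zero. Since $F$ vanishes on these rows,
$$
\langle a,b\rangle=\gamma^{-2}\sum_{i=L}^{L+d-1}a(i)b(i)+\langle a^\circ,b^\circ\rangle . \tag{13}
$$

Put $t=L+d-1$ and $\theta=v(t)/g_0$. The matrix $[v\ G_t\ F]$ is TN. Applying (T2) on the rows from $t$ onwards, or (T1) if $\theta=0$, gives $\theta G_t^\circ-v^\circ\in\mathcal K$. By Lemma 4,
$$
\langle v^\circ,v^\circ\rangle\le\theta^2\langle G_t^\circ,G_t^\circ\rangle\le\theta^2\rho(S)\le\theta^2 .
$$
The middle inequality holds because $G_t$ is a column of $U_L^S$.

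Since $\langle v,v\rangle=1$, equation (13) shows that $v(i)^2\ge(d\Gamma^{-2}+g_0^{-2})^{-1}$ for some $L\le i<L+d$. By Step 2 and (13), both $\langle v,\alpha_j^W\rangle$ and $\langle v,\alpha_j^S\rangle$ are at least a constant. The claim follows from (6) and $\rho(W)\le\rho(X)<1$.

*Step 4: lowering $\gamma$.* Let $Y$ be the prefix of $\beta$ of length $L$. It is safe and fresher than $S$, so $P_L^Y(\gamma)\le(1-\epsilon)\Omega(\gamma)$.

Let $\gamma_1<\Gamma$ be given by Lemma 6 below, and let $\max(\gamma_0,\gamma_1)<\gamma'<\gamma$. Then $Y$ is regular at $\gamma'$, and $\|E_p\Pi\|<\gamma_1$. The matrix $\Omega$ is affine in $\gamma^2$, and $\Omega(\gamma_0)\ge0$ because $\|F\|\le\sum_kg_k$. Together with (12), these facts give
$$
P_L^Y(\gamma')\le\frac{1-\gamma_1^2/\gamma^2}{1-\gamma_1^2/\gamma'^2}\,P_L^Y(\gamma),\qquad
\Omega(\gamma')\ge\frac{\gamma'^2-\gamma_0^2}{\gamma^2-\gamma_0^2}\,\Omega(\gamma).
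$$
Hence there is a constant $\eta\le1$ such that $P_L^Y(\gamma')<\Omega(\gamma')$ for $\gamma'=\gamma-2\eta$. By Lemma 2, $\gamma(Y,N)<\gamma-2\eta$.

Finally, take $\gamma=\Gamma+\eta$. By Proposition 1, there are $L$ and $N$ such that the prefix $Y$ of $\beta$ satisfies $\gamma(Y,N)>\Gamma-\eta$. We may take $L>h$, since placing a period of $\beta$ in front of $Y$ cannot decrease $\gamma(Y,N)$. For these $L$ and $N$, the word $X$ assumed at the start cannot exist. ∎

### Auxiliary lemmas

**Lemma 6.** Under Assumption 2, there is $\gamma_1\in(0,\Gamma_r)$ such that all prefixes of $\beta$ are regular for all $\gamma\in[\gamma_1,\Gamma_r+1]$.

*Proof.* Write $\Gamma=\Gamma_r$, and note that $g_1>0$. Along a regular prefix of $\beta$, let $\lambda_{j,t}\ge0$ be the top entry of $\Phi_{t-1}\cdots\Phi_{j+1}f_j$. By (4) and Lemma 1,
$$
\lambda_{j,t}\ge\lambda_{j,i}\lambda_{i,t}\qquad\text{if }j<i<t\text{ and }\beta_i=0 . \tag{14}
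$$

Since $G_j$ is a column of $U_j$, we have $b_j(j+1)\ge g_0g_1$. Hence $\lambda_{j,j+1}\ge g_0g_1/|\delta_j|$.

Every column $c$ of $U_t$ up to $G_t$ satisfies $g_0c(t+1)\le g_1c(t)$. The top-left entry of $H_t$ is therefore at most $g_0^2+\pi_tg_1^2/g_0^2$. If $\beta_t=0$, then (3) and the Cauchy–Schwarz inequality give
$$
\frac{(g_0g_1)^2}{|\delta_t|}\le\pi_{t+1}\le\frac{\gamma^2}{|\delta_t|}\big(g_0^2+\gamma^2g_1^2/g_0^2\big). \tag{15}
$$

For $\gamma\in(\Gamma,\Gamma+1]$, all prefixes are safe. So (15) gives $|\delta_t|\ge2\kappa$ whenever $\beta_t=0$, where $2\kappa=(g_0g_1)^2/(\Gamma+1)^2$. In particular, $\Gamma^2\ge2\kappa$.

Fix $L\ge2$. Call $\gamma\le\Gamma+1$ *good* if the prefix of length $L$ is regular and $|\delta_t|\ge\kappa$ at all its zeros. Every sample except the first follows a zero. Hence, for good $\gamma$, inequality (15) gives a bound $\bar\pi$ on all $|\delta_j|$ with $j<L$, and on $\pi_{t+1}$ at all zeros $t<L$. Consequently $\lambda_{j,j+1}\ge\omega$ for some $\omega\in(0,1]$. Both $\bar\pi$ and $\omega$ are independent of $\gamma$ and $L$.

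Let $t<L$ with $\beta_t=0$. Apply Lemma 3 to the words $\beta_0\cdots\beta_t$ and $1\beta_0\cdots\beta_{t-1}$. Their suffix counts differ by $0$ or $1$. The initial sample of the second word merely removes the column $G_0$, so its recursion is that of $\beta$ delayed by one step. The top-left entry of (5) gives
$$
\bar\pi\ \ge\ \pi_{t+1}-\pi_t\ \ge\ \gamma^2\sum_j\lambda_{j,t+1}\lambda_{j-1,t},
$$
where $j\le t$ ranges over the first positions of the runs of zeros.

If $i<t$ belongs to the run that starts at $j$, repeated use of (14) shows that both $\lambda_{j,t+1}$ and $\lambda_{j-1,t}$ are at least $\omega^h\lambda_{i,t}$. Runs have length less than $h$, and $\gamma^2\ge\kappa$. Therefore
$$
\sum_{i<t,\ \beta_i=0}\lambda_{i,t}^2\le\Lambda:=h\,\omega^{-2h}\bar\pi/\kappa .
$$
Differentiating the Schur complement in the proof of Lemma 3 gives
$$
\frac{d|\delta_t|}{d(\gamma^2)}=1+\sum_{i<t,\ \beta_i=0}\lambda_{i,t}^2\le1+\Lambda .
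$$

Now decrease $\gamma^2$ continuously from just above $\Gamma^2$. No $|\delta_t|$ can fall from $2\kappa$ to $\kappa$ before $\gamma^2$ reaches $\gamma_1^2:=\Gamma^2-\kappa/(1+\Lambda)$. Thus every $\gamma\in[\gamma_1,\Gamma+1]$ is good, for every $L$. ∎

**Lemma 7.** Under Assumption 2, $\Gamma_M(\beta)\le\Gamma_r+O(\|M-M_0\|)$.

*Proof.* We first show that measurement noise can be imitated by a disturbance. More precisely, for every $\nu\in\ell_2$ there is $w'$ such that $(Gw')_t=\nu_t$ at all sampling times and $\|w'\|+\|Gw'\|\le c\|\nu\|$, with $c$ independent of $\nu$.

Let $a$ and $b$ be the coefficient sequences of the numerator and denominator in (2), and let $n$ be the degree of the numerator. If $w'=b*\chi$, then $Gw'=a*\chi$. It therefore suffices that $\chi\mapsto a*\chi$, followed by sampling, maps $\ell_2$ onto $\ell_2$. Equivalently, the adjoint
$$
\phi\mapsto\Big(\sum_{k=0}^na_k\phi_{t+k}\Big)_{t\ge0}
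$$
must be bounded below on sequences $\phi$ supported on the sampling times.

This is clear for $n=0$. For $n\ge1$, suppose that $n$ consecutive entries of the image vanish. On the corresponding $2n$ times, $(-1)^t\phi_t$ is an exponential polynomial of order $n$ with positive bases. It has at least $n$ zeros there, since no two samples are adjacent, so it vanishes. Only finitely many sampling patterns of length $2n$ occur. Hence the squared norm of $\phi$ on each such window is at most a constant times that of the $n$ image entries. Summing over the windows gives the lower bound.

Now close the nominal loop with the linear controller of Proposition 1. Add signals $\xi$ and $\nu$ to the state equation and the measurement in (8). Choose $K$ such that $A-BK$ is stable, and let $x'_{t+1}=(A-BK)x'_t+\xi_t$ with $x'_0=0$. Then $x-x'$ obeys (8) with disturbance $w+Kx'$ and measurement noise $\nu+(C-g_0K)x'$.

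By the first part, the controller sees the same samples as in a noise-free loop whose disturbance has norm $O(\|(w,\xi,\nu)\|)$. That loop has gain $\Gamma_r$, and $(A,C)$ is observable. Thus the causal linear map from $(w,\xi,\nu)$ to $(x,u,z)$ is bounded.

The plant (10) is obtained by generating $\xi$, $\nu$ and an additive change of $z$ from $(x,w,u)$ through $M-M_0$. The loop is well posed because $d\ge1$. The small-gain inequality on finite horizons gives the claim. ∎

## References

[1] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

[2] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," *J. Machine Learning Research*, vol. 20, 2019.

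[4] B. Hajek, "Extremal splittings of point processes," *Mathematics of Operations Research*, vol. 10, 1985.

[5] A. Pinkus, *$n$-Widths in Approximation Theory*. Springer, 1985.

[6] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

[7] W. Arveson, "Interpolation problems in nest algebras," *J. Functional Analysis*, vol. 20, 1975.

[8] B. Hassibi, A. H. Sayed and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[9] A. M. Whitney, "A reduction theorem for totally positive matrices," *J. d'Analyse Mathématique*, vol. 2, 1952.

[10] P. Koev, "Accurate computations with totally nonnegative matrices," *SIAM J. Matrix Analysis and Applications*, vol. 29, 2007.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[12] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," *Automatica*, vol. 136, 2022.
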